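# A quantum algorithm for the overtones of a convex drum

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity makes the ground energy of a Schrödinger operator efficiently computable. We ask whether it does the same for the energies above it. We give a quantum algorithm that computes the lowest $k+1$ eigenvalues of $h=-\Delta+V$, for convex $V:\mathbb R^n\to\mathbb R_{\ge0}$, up to error $\epsilon$ in time polynomial in $n$, $k$, $1/\epsilon$ and a growth parameter of $V$. It needs no trial states and no separation between eigenvalues. It also applies to convex drums, with either a fixed or a free boundary. The algorithm counts eigenvalues by a random walk on the low-energy space, which we show mixes in polynomial time. We further prove that $h$ has at most $(Cn)^{8r}$ eigenvalues within $r$ spectral gaps of its ground energy, which is optimal up to the constants. As a consequence, each fixed eigenvalue of $h$, and in particular its spectral gap, is computable in classical randomized polynomial time.

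# Part I: Introduction and results

## 1 Introduction

A drum is recognized by its overtones, and a quantum system is observed through the differences between its energy levels. In high dimension, however, provably efficient algorithms seldom reach beyond the lowest level. For a Schrödinger operator
$$h=-\Delta+V$$
on $\mathbb R^n$ with convex potential, Lee [Lee25] showed that a quantum computer finds the lowest eigenvalue in polynomial time. The same follows for the lowest frequency of a convex drum.

In this work we ask whether convexity also makes the overtones computable. Let $\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $h$. We give a quantum algorithm that computes $\lambda_0,\dots,\lambda_k$ in time polynomial in both $n$ and $k$. It applies to convex drums with a Dirichlet or a Neumann boundary. In the Neumann case with $k=1$, it computes the Poincaré constant of a convex polytope to any inverse-polynomial accuracy.

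The known reasons why the ground state is easy do not extend to excited states. The ground state $\psi_0$ is positive and log-concave, and the Fundamental Gap Theorem [AC11] protects it along an adiabatic path. Excited states change sign, and their levels can cross. Phase estimation needs a state that overlaps the target, and it does not reveal whether a level has been missed.

The harmonic oscillator suggests another route, since its levels are connected by ladder operators. Every Schrödinger operator has the ladder operators $A_i=\partial_i-\partial_i\log\psi_0$. When $V$ is strongly convex, Bochner's formula shows that they lower the average energy of every excited state. Hence the lowest vector of any subspace is pushed out of that subspace, unless it is close to $\psi_0$. We turn this into a rapidly mixing walk on the states of energy at most $E$. The walk returns to $\psi_0$ with probability $1/N(E)$, where $N(E)$ counts the eigenvalues up to $E$. Measuring this probability for a sequence of thresholds gives the spectrum, with multiplicities.

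Our second result concerns how crowded the low spectrum can be. With $\gamma=\lambda_1-\lambda_0$, we prove
$$\lambda_k-\lambda_0\ \ge\ \gamma\,\frac{\log(3k)}{8\log(Cn)}$$
for a universal constant $C$. The proof gives a bound on the heat trace, which yields a classical algorithm running in polynomial time for each fixed $k$. We do not prove a separation between the classical and quantum complexities.

The closest algorithmic works are [PP14, Lee25], which treat the ground energy, and [HP15], which treats a constant number of levels of a bounded perturbation of the Laplacian on a cube. General methods for excited states, such as [SHT22], assume an initial state overlapping the levels sought. Without convexity, even the ground energy is StoqMA-hard [ZLLW24]. The recent proof of the Kannan–Lovász–Simonovits conjecture (see [BKL26]) determines the gap of a log-concave measure from its covariance, but only up to a constant factor.

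Other related works concern eigenvalue inequalities. Klartag [Kla09] and Barthe and Klartag [BK19] applied Bochner's formula to the derivatives of the first nonconstant eigenfunction, and our descent inequality is a lattice form of their argument. This method also bounds multiplicities and higher eigenvalues [Cor17, BJ17, CLZ26]. Milman's comparison theorem [Mil18] counts eigenvalues in units of the strong convexity constant, which can be far smaller than the gap. Funano [Fun26] bounds ratios of Dirichlet eigenvalues with constants depending on the dimension. The operators $A_i$ were used in [LDCL25] to prepare the ground state of a Witten Laplacian.

## 2 Problem formulation and results

Throughout, $k\ge1$ and $0<\epsilon<1$. Eigenvalues are indexed from $0$ and repeated with multiplicity. All algorithms succeed with probability at least $2/3$. The letters $C,c$ denote positive universal constants, and $B_r$ is the centered Euclidean ball of radius $r$.

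### 2.1 Overtones of a convex potential

**Problem 1 (Schrödinger).** Fix an integer $d\ge2$. Let $V:\mathbb R^n\to\mathbb R_{\ge0}$ be convex, with
$$|x|/\Lambda-\Lambda\ \le\ V(x)\ \le\ \Lambda(1+|x|)^d$$
for a given $\Lambda\ge1$. Given a polynomial-time circuit evaluating $V$ to any requested number of bits, compute $\lambda_0(h),\dots,\lambda_k(h)$ up to error $\epsilon$.

No smoothness of $V$ is assumed.

**Theorem 1 (main).** *Algorithm 2 solves Problem 1 in quantum time polynomial in $n,k,\Lambda,1/\epsilon$.*

*Proof.* See Section 6.2. ∎

### 2.2 Overtones of a convex drum

**Problem 2 (Drum).** Given $\Omega=\{x: a_j\cdot x\le b_j\ \forall j\in[m]\}$ with $B_1\subset\Omega\subset B_R$, compute up to error $\epsilon$ the Dirichlet eigenvalues $\lambda_0^D,\dots,\lambda_k^D$, or the Neumann eigenvalues $\lambda_0^N,\dots,\lambda_k^N$, of $-\Delta$ on $\Omega$.

**Theorem 2.** *Both versions of Problem 2 can be solved in quantum time polynomial in $n,m,k,R,1/\epsilon$.*

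*Proof.* See Section 6.3. ∎

### 2.3 Counting overtones

**Theorem 3.** *Let $h=-\Delta+V$ on $\mathbb R^n$ with $V$ convex and $V(x)\to\infty$ as $|x|\to\infty$, or let $h$ be the Dirichlet Laplacian of a bounded convex domain. Put $\gamma=\lambda_1-\lambda_0$. Then*
$$Z(t):=\sum_{j\ge0}e^{-t(\lambda_j-\lambda_0)}\ \le\ \frac43\qquad\text{for all}\qquad t\ge\frac{8\log(Cn)}{\gamma}.$$
*In particular, for $r\ge1$ at most $(Cn)^{8r}$ eigenvalues lie in $[\lambda_0,\lambda_0+r\gamma]$.*

*Proof.* See Section 6.4. ∎

For integer $r\le\sqrt n$, the cube and the harmonic oscillator have at least $\binom nr\ge n^{r/2}$ such eigenvalues. The exponent is therefore optimal up to a constant factor.

**Theorem 4.** *Problem 1 and the Dirichlet version of Problem 2 can be solved in classical randomized time $(2n)^{O(k^2)}$ times a polynomial in the remaining parameters.*

*Proof.* See Section 6.5. ∎

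## 3 Algorithms

### 3.1 Discretization of weighted Laplacians

Let $0=\nu_0(W,Y)\le\nu_1(W,Y)\le\cdots$ be the min–max values of
$$\int_Y|\nabla f|^2e^{-2W}\Big/\int_Y|f|^2e^{-2W},$$
with no boundary condition on $f$. We reduce both problems to the following one.

**Problem 3 (Weighted).** Let $Q=[-\ell,\ell]^n$, and let $W$ be convex and $G$-Lipschitz on $2Q$, where $\ell,G\ge1$. We are given a randomized procedure that evaluates $W$ up to error $\eta$, in time polynomial in $1/\eta$ and the other parameters. Compute $\nu_0(W,Q),\dots,\nu_k(W,Q)$ up to error $\epsilon$.

For small $\sigma,\omega\in(0,1/2)$, set
$$U(x)=\mathbb E\,W(x+\sigma\xi)+\frac\omega2|x|^2 .$$
Here the coordinates of $\xi$ are independent, and each is the average of four independent uniform variables on $[-1,1]$. Their density is $C^2$. Hence, on $\frac32Q$,
$$\nabla^2U\succeq\omega I,\qquad\text{all partial derivatives of $U$ of orders $1,2,3$ are at most $\kappa$ in modulus},\tag{1}$$
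with $\kappa=C(G/\sigma^2+\ell)\ge1$.

Tile $Q$ by cubes of side $\delta$, and let $\Gamma$ be the set of their centers. Put $w=e^{-2U}$ and $\langle f,g\rangle=\sum_{x\in\Gamma}\overline{f(x)}g(x)w(x)$. Define
$$D_if(x)=\begin{cases}\delta^{-1}\big(f(x+\delta e_i)-f(x)\big)&\text{if }x+\delta e_i\in\Gamma,\\0&\text{otherwise,}\end{cases}\qquad L=\sum_{i=1}^nD_i^*D_i .$$
The function $f$ is stored as the state $\sum_xf(x)e^{-U(x)}|x\rangle$. The kernel of $L$ is spanned by the normalized constant function $\varphi_0$.

Let $\mathcal H_E$ be the span of the eigenvectors of $L$ with eigenvalue at most $E$. Let $P_E$ be its projector and $N(E)$ its dimension. We only use thresholds $E\le\bar E$, where $\bar E\ge1$ is fixed in Section 6.1. Define
$$H_0=P_ELP_E,\qquad H_{2i-1}=P_E(D_i+D_i^*)P_E,\qquad H_{2i}=\mathrm i\,P_E(D_i-D_i^*)P_E .$$
One step of the walk is the channel $\Phi_E$ that applies $\exp(\pm\mathrm iH_a/4\bar E)$, with the sign and $a\in\{0,\dots,2n\}$ chosen uniformly at random.

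### 3.2 Algorithm for the weighted problem

Put $N_*=1+nk$, $\epsilon'=\min(\epsilon,\omega)/2$ and $T=\lceil10^4n\bar E^5N_*^3\omega^{-4}\log(5N_*^2)\rceil$.

**Algorithm 1.**

1. Draw $\theta$ uniformly from $(0,\epsilon')$ and set $E_j=\theta+j\epsilon'$.
2. For $j=0,1,\dots$, as long as $E_j\le\bar E$:
   - (a) Prepare $\varphi_0$, apply $\Phi_{E_j}$ a total of $T$ times, and measure whether the state is $\varphi_0$.
   - (b) Repeat (a) to estimate the probability of this outcome within $1/(5N_*^2)$.
   - (c) Let $\widehat N_j\in[N_*]$ be the integer whose reciprocal is nearest to the estimate. Stop if $\widehat N_j>k$.
3. For $i=0,\dots,k$, output $\min\{E_j:\widehat N_j>i\}$.

### 3.3 Algorithms for the Schrödinger and drum problems

**Algorithm 2.**

1. Replace $V$ by $V+\alpha^2|x|^2$ for an inverse-polynomial $\alpha>0$.
2. Estimate $\lambda_0$ by Lemma 7. The same lemma evaluates $W=\log(\psi_0(0)/\psi_0)$.
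3. Run Algorithm 1 for $W$ on a cube of polynomial size, and add $\lambda_0$ to its outputs.

For the drum, put
$$\|x\|_\Omega=\max_j\frac{a_j\cdot x}{b_j},\qquad V_M(x)=M\max(\|x\|_\Omega-1,0),$$
with $M$ polynomially large. For the Dirichlet problem we run Algorithm 2 with $V=V_M$. For the Neumann problem we run Algorithm 1 with $W=V_M$ and $\ell=2R$.

### 3.4 Classical algorithm

Let $K_t(x,y)$ be the kernel of $e^{-th}$. Let $\bar\lambda\ge1$ be a polynomial upper bound on $\lambda_k$.

**Algorithm 3.**

1. Replace $V$ by $V+\alpha^2|x|^2$ and estimate $\lambda_0$, as in Algorithm 2.
2. For $t=1/\bar\lambda,\ 2/\bar\lambda,\ 4/\bar\lambda,\dots$:
   - (a) Draw $x_1,\dots,x_s$ independently from the density proportional to $K_t(x,x)$.
   - (b) Estimate the eigenvalues $\hat p_0\ge\hat p_1\ge\cdots$ of the matrix with entries $s^{-1}K_t(x_a,x_b)/\sqrt{K_t(x_a,x_a)K_t(x_b,x_b)}$.
   - (c) Stop if $\hat p_0\ge2/3$.
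3. Output $\lambda_0+t^{-1}\log(\hat p_0/\hat p_j)$ for $j=0,\dots,k$.

# Part II: Proving Theorems 1–4

## 4 Preliminaries

### 4.1 Results from the literature

We use the following facts.

**(F1) Ground states** [BL76, Theorems 4.3 and 6.1]. If $V$ is convex, then $K_t(x,y)$ is log-concave in $(x,y)$. Write $\psi_0=e^{-W}$. Multiplication by $\psi_0$ gives $\lambda_j-\lambda_0=\nu_j(W,\mathbb R^n)$. If $V-\alpha^2|x|^2$ is convex, then so is $W-\alpha|x|^2/2$, and consequently $\gamma\ge2\alpha$. If in addition $\nabla^2V$ is bounded, so is $\nabla^2W$. Both Hessian bounds follow from Trotter's formula, since heat flow for time $\tau$ turns a bound $s$ on the Hessian of $-\log\psi$ into $s/(1+2\tau s)$.

**(F2) Log-concave integration** [AK91, LV06]. Let $F$ be convex and Lipschitz on a box. A randomized algorithm estimates $\int e^{-F}$ within a factor $1\pm\eta$, and samples from the normalized density within total variation $\eta$. Its time is polynomial in the dimension, the diameter, the Lipschitz constant and $1/\eta$.

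**(F3) Matrix functions** [GSLW19]. Sparse matrices with efficiently computable, polynomially bounded entries have efficient block encodings, as do sums and products of polynomially many factors whose normalizations remain polynomial. From a block encoding of a Hermitian $H$ one implements $e^{\mathrm iH}$ in polynomial time. One also implements the spectral projector onto $(-\infty,E]$, if $E$ has inverse-polynomial distance from the spectrum. The dependence on the error is polylogarithmic.

**(F4) Log-concave measures.** Let $\mu$ be a log-concave probability measure with spectral gap $\gamma$.

- (a) If $\mu(z_0+B_r)\ge2/3$, then $\gamma\ge c/r^2$. This combines Borell's lemma [Bor74] with $1/\gamma\le C\int|z-z_0|^2d\mu$ [KLS95, Bob99].
- (b) Every set $Y$ has boundary measure at least $c\sqrt\gamma\min(\mu(Y),1-\mu(Y))$. Moreover, some $1$-Lipschitz $f$ with median $0$ satisfies $\int|f|\,d\mu\ge c/\sqrt\gamma$ [Mil09].

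### 4.2 Two elementary estimates

Here $W$ is convex, $w=e^{-2W}$, functions are real, and norms are taken in $L^2(w)$.

**Lemma 1 (Cutoff).** *Let $V\ge0$, and let $\mathcal S$ be a subspace on which $\int(|\nabla f|^2+Vf^2)w\le\lambda\|f\|^2$. Let $\chi$ be a $b$-Lipschitz function with values in $[0,1]$, equal to $1$ outside a set $Y$. Suppose $\|1_Yf\|\le\tau\|f\|$ on $\mathcal S$, where $\tau<1$. Then $\dim\chi\mathcal S=\dim\mathcal S$, and the Rayleigh quotient on $\chi\mathcal S$ is at most $(\sqrt\lambda+b\tau)^2/(1-\tau)^2$.*

*Proof.* Use the triangle inequality, with $\|f\nabla\chi\|\le b\tau\|f\|$ and $\|\chi f\|\ge(1-\tau)\|f\|$. ∎

**Lemma 2 (Tails).** *On a centered cube, or on $\mathbb R^n$ for compactly supported $f$,*
$$2\int(x\cdot\nabla W)f^2w\ \le\ n\|f\|^2+2\,\big\||x|f\big\|\,\|\nabla f\| .$$

*Proof.* The integral of $\operatorname{div}(xf^2w)$ is a nonnegative boundary term. Expand the divergence and apply Cauchy–Schwarz. ∎

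## 5 Proof outline and techniques

For Algorithm 1 we need three things. The spectrum of $L$ must approximate the continuous one. The spaces $\mathcal H_E$ that we visit must have polynomial dimension. Finally, the walk must mix on them. The last two follow from a single inequality.

### 5.1 The descent inequality

**Lemma 3 (Descent).** *Assume (1) and $n^2\kappa^2\sqrt\delta\le c\,\omega/\bar E$. Then every $f\in\mathcal H_{\bar E}$ satisfies*
$$\sum_{i=1}^n\langle D_if,LD_if\rangle\ \le\ \|Lf\|^2-\omega\langle f,Lf\rangle .\tag{2}$$

*Proof.* See Appendix A. ∎

Since $\sum_i\|D_if\|^2=\langle f,Lf\rangle$, an eigenvector of energy $\lambda$ is sent to states of average energy at most $\lambda-\omega$.

**Lemma 4 (Discretization).** *Assume (1), $\nu_k(U,Q)\le\bar E$ and $\delta n\kappa\bar E\le c$. Then $|\lambda_j(L)-\nu_j(U,Q)|\le C\delta n\kappa\bar E$ for $j\le k$.*

*Proof.* See Appendix A. ∎

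### 5.2 Counting and mixing

In this subsection we assume (2).

**Lemma 5 (Counting).** *We have $\lambda_1(L)\ge\omega$. If $0\le E\le\bar E-\omega$, then $N(E+\omega)\le1+nN(E)$.*

*Proof.* For an eigenvalue $0<\lambda\le\bar E$, inequality (2) gives $\lambda(\lambda-\omega)\ge0$. This proves the first claim.

For the second, it suffices to show that the kernel of $f\mapsto(P_ED_if)_{i\in[n]}$ on $\mathcal H_{E+\omega}$ consists of constants. If a nonconstant $f$ lay in this kernel, the left side of (2) would exceed $E\langle f,Lf\rangle$. The right side is at most $E\langle f,Lf\rangle$, a contradiction. ∎

The next lemma is the main step. Its passage from projectors to general matrices is a simple case of the quantum Cheeger inequality [Has07]. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Lemma 6 (Mixing).** *Let $0\le E\le\bar E$ and $N=N(E)$. For every state $\rho$ on $\mathcal H_E$,*
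$$\big\|\Phi_E^T(\rho)-P_E/N\big\|_2\ \le\ \exp\Big(-\frac{\omega^4\,T}{10^4\,n\bar E^5N^3}\Big).$$

*Proof.* We may assume $N\ge2$. Write $P=P_E$.

**Step 1: every subspace expands.** Let $\Pi$ be a projector on $\mathcal H_E$ other than $0$ and $P$, and put $\Pi'=P-\Pi$. We claim that
$$\sum_a\|[H_a,\Pi]\|_2^2\ \ge\ \frac{\omega^4}{64\bar E^3}.\tag{3}$$
The left side is unchanged when $\Pi$ and $\Pi'$ are exchanged, so we may assume $\|\Pi\varphi_0\|^2\le1/2$.

Let the unit vector $f\in\operatorname{ran}\Pi$ minimize $e=\langle f,Lf\rangle$. Then $\Pi Lf=ef$, and $e\ge\omega/2$ by Lemma 5. Put
$$s^2=\|\Pi'Lf\|^2+\sum_i\|\Pi'D_if\|^2 .$$
We have $\|Lf\|^2=e^2+\|\Pi'Lf\|^2$ and $\sum_i\|D_if\|^2=e$. Therefore (2) gives
$$\sum_i\langle D_if,(L-e)D_if\rangle\ \le\ s^2-\omega^2/2 .$$

Decompose $D_if=u_i+v_i+z_i$, where $u_i\in\operatorname{ran}\Pi$, $v_i\in\operatorname{ran}\Pi'$ and $z_i\perp\mathcal H_E$. The vector $z_i$ contributes a nonnegative term and no cross terms, because $e\le E$. Also $\langle u_i,(L-e)u_i\rangle\ge0$, by the minimality of $e$. On $\mathcal H_E$ the norm of $L-e$ is at most $\bar E$. Hence the left side is at least
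$$-\bar E\sum_i\big(2\|u_i\|\|v_i\|+\|v_i\|^2\big)\ \ge\ -3\bar E^{3/2}s .$$
Thus $\omega^2/2\le s^2+3\bar E^{3/2}s$, which forces $s\ge\omega^2/(8\bar E^{3/2})$.

Finally, $PD_iP=(H_{2i-1}-\mathrm iH_{2i})/2$, and $\|\Pi'Xf\|\le\|[X,\Pi]\|_2$ for every operator $X$ on $\mathcal H_E$. So $s^2$ is at most the left side of (3).

**Step 2: pass to traceless matrices.** Let $F$ be a traceless Hermitian matrix on $\mathcal H_E$ with $\|F\|_2=1$. Its spectrum has width at least $N^{-1/2}$, so two consecutive eigenvalues differ by at least $N^{-3/2}$. Let $\Pi$ project onto the eigenvalues above this gap. In an eigenbasis of $F$,
$$\|[H_a,F]\|_2^2=\sum_{p,q}|(H_a)_{pq}|^2(F_p-F_q)^2\ \ge\ N^{-3}\|[H_a,\Pi]\|_2^2 .$$

**Step 3: bound the gap.** Since $\|D_iP\|\le\sqrt{\bar E}$, we have $\|H_a\|\le2\bar E$. The channel equals
$$\Phi_E=\frac1{2n+1}\sum_a\cos\Big(\frac{[H_a,\cdot\,]}{4\bar E}\Big),$$
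and $0\le\cos u\le1-u^2/3$ for $|u|\le1$. By Steps 1 and 2, its spectrum on traceless Hermitian matrices lies in
$$\Big[0,\ 1-\frac{\omega^4}{3072\,(2n+1)\bar E^5N^3}\Big].$$
It fixes $P/N$, and $\|\rho-P/N\|_2\le1$. The lemma follows. ∎

### 5.3 Evaluating the ground state

The ladder operators of $h$ involve $\psi_0$, so we need to evaluate it. The following lemma combines path integration with (F1) and (F2), and we claim no novelty for it.

**Lemma 7 (Path integrals).** *Let $V$ be as in Problem 1, with $V-\alpha^2|x|^2$ convex and nonnegative. The following hold, with bounds and randomized running times polynomial in $n,\Lambda,1/\alpha,t,1/t,|x|,|y|,1/\eta$.*

1. *The number $\log K_t(x,y)$ is polynomially bounded and can be estimated within $\eta$.*
2. *The number $\log\psi_0(x)$ is polynomially bounded. Both $\log(\psi_0(0)/\psi_0(x))$ and $\lambda_0$ can be estimated within $\eta$.*
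3. *The density proportional to $K_t(x,x)$ can be sampled within total variation $\eta$.*

*Proof.* See Appendix B. ∎

### 5.4 Decay of Fisher information

For Theorem 3, put $d\mu=\psi_0^2\,dx$ and
$$q_t(x,y)=\frac{e^{t\lambda_0}K_t(x,y)}{\psi_0(x)\psi_0(y)},\qquad\mathcal I(t)=\int\frac{|\nabla q_t|^2}{q_t}\,d\mu^{\otimes2}.$$
The gradient is taken in both variables. The function $q_t$ is the transition density, relative to $\mu$, of the ground-state diffusion.

**Lemma 8.** *If $V$ is smooth and strongly convex with bounded Hessian, then $\mathcal I(t)\le2n\gamma e^{-\gamma t/2}$ for $t\ge1/\gamma$.*

*Proof.* See Appendix C. ∎

Lemma 8 gives mixing only in an $L^1$ sense, whereas $Z(2t)$ is the squared $L^2$ norm of $q_t$. We bridge the two by using the log-concavity of $K_t$.

For Theorem 4 we also need Liu's inequality [Liu14]. It is stated there for closed manifolds, so we include a proof for $\mathbb R^n$.

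**Lemma 9.** *If $V$ is strongly convex, then $\lambda_k-\lambda_0\le Ck^2\gamma$.*

*Proof.* See Appendix C. ∎

## 6 Proofs of the theorems

### 6.1 Correctness of Algorithm 1

**Lemma 10.** *Algorithm 1 solves Problem 3 in quantum time polynomial in $n,k,\ell,G,1/\epsilon$.*

*Proof.* **Step 1: choose the parameters.** On a cube of side $1/(G\sqrt n)$, the function $W$ varies by at most $1$. Test functions supported there give
$$\nu_k(W,Q)\le\bar E-2,\qquad\bar E:=Cn^2G^2k^2 .$$
On $Q$ we have $|U-W|\le\tau:=G\sigma\sqrt n+\omega n\ell^2/2$. Replacing $W$ by $U$ therefore changes each eigenvalue by a factor within $e^{\pm4\tau}$.

Choose $\sigma$ and $\omega$, and then $\delta$, inverse-polynomially small. Lemmas 3 and 4 then apply, and
$$|\lambda_j(L)-\nu_j(W,Q)|\le\epsilon/2\qquad(j\le k).$$

**Step 2: show that the thresholds avoid the spectrum.** Apply Lemma 5 with $E=\lambda_k(L)-\omega/4$, for which $N(E)\le k$. It shows that at most $N_*$ eigenvalues lie in $[0,\lambda_k(L)+3\omega/4]$.

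If all counts are correct, the algorithm only visits thresholds below $\lambda_k(L)+\omega/2$. Hence $N(E_j)\le N_*$ throughout. With probability at least $0.99$ over $\theta$, all these thresholds have distance at least $\epsilon'/(200N_*)$ from the spectrum. (Random thresholds are used for a similar purpose in [RWW22].)

**Step 3: implement the walk.** Suppose first that $U$ can be evaluated exactly. In the computational basis, the only nonzero entries in row $x$ of $D_i$ are
$$-\delta^{-1}\qquad\text{and}\qquad\delta^{-1}e^{U(x+\delta e_i)-U(x)} .$$
By (F3) and Step 2, we can implement $P_{E_j}$ and $\Phi_{E_j}$ in polynomial time. The measurement of $\varphi_0$ is the projector $P_{\omega/2}$, by Lemma 5.

**Step 4: prepare $\varphi_0$.** The functions $U_u=(1-u)\frac\omega2|x|^2+uU$, for $0\le u\le1$, all satisfy (1). Their lattice operators thus have gap at least $\omega$. Their ground states are proportional to $\sum_xe^{-U_u(x)}|x\rangle$, which is a product state at $u=0$.

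Changing $u$ by $1/p$ rotates this state by an angle $O(n\ell\kappa/p)$. Measuring the ground-state projector at $u=1/p,2/p,\dots,1$, as in [AT03], therefore prepares $\varphi_0$ except with probability $O(n^2\ell^2\kappa^2/p)$.

**Step 5: remove the exact oracle.** Averaging and taking medians estimates $U(x)$ within $\eta$, with failure probability at most $0.01/|\Gamma|$. This takes polynomial time, since $\log|\Gamma|$ is polynomial.

Draw the random bits once and use them for every $x$. With probability at least $0.99$, we obtain a deterministic circuit that is accurate on all of $\Gamma$, and we run it reversibly. Each use of a block encoding then has error $\eta\cdot\mathrm{poly}$. The number of uses is a polynomial independent of $\eta$, so an inverse-polynomial $\eta$ suffices.

**Step 6: finish the proof.** By Lemma 6, the return probability is within $1/(5N_*^2)$ of $1/N(E_j)$. Distinct reciprocals of integers in $[N_*]$ differ by at least $1/N_*^2$. Polynomially many repetitions thus give $\widehat N_j=N(E_j)$ for all $j$, with high probability. The $i$-th output is then within $\epsilon'\le\epsilon/2$ of $\lambda_i(L)$. ∎

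### 6.2 Proof of Theorem 1

Dirichlet test functions on $[-1,1]^n$ give a polynomial bound $\lambda_k\le\bar\lambda$. We choose $\bar\lambda$ so that it also holds after adding $|x|^2$ to $V$.

**Step 1: make $V$ strongly convex.** Let $j\le k$. A unit vector in the span of the first $j+1$ eigenfunctions has mass at most $\bar\lambda/(r/\Lambda-\Lambda)$ outside $B_r$, for $r>\Lambda^2$. Apply Lemma 1 with a cutoff between $B_r$ and $B_{r+1}$. For a polynomially large $r$, we obtain a test space supported in $B_{r+1}$ with Rayleigh quotient at most $\lambda_j+\epsilon/8$.

Now take $\alpha^2(r+1)^2=\epsilon/8$. Adding $\alpha^2|x|^2$ raises $\lambda_j$ by at most $\epsilon/4$. From here on, $h$ denotes the modified operator.

**Step 2: restrict to a cube.** By (F1) and Lemma 7, $W=\log(\psi_0(0)/\psi_0)$ is convex and polynomially bounded on balls of polynomial radius. Hence it is polynomially Lipschitz on such balls. Moreover,
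$$x\cdot\nabla W\ \ge\ \alpha|x|^2-|\nabla W(0)|\,|x| .$$

Let $Y$ be $Q=[-\ell,\ell]^n$ or $\mathbb R^n$. The same Dirichlet test functions, divided by $\psi_0$, show that $\nu_k(W,Y)\le\bar\lambda$. If $\|f\|=1$ and $\|\nabla f\|^2\le\bar\lambda$, Lemma 2 gives
$$2\alpha\big\||x|f\big\|^2\ \le\ n+2\big(|\nabla W(0)|+\sqrt{\bar\lambda}\big)\big\||x|f\big\| .$$
Thus $\||x|f\|\le X$ for a polynomial $X$ independent of $\ell$. On $\mathbb R^n$ this bound extends from compactly supported $f$ by density.

Apply Lemma 1 with a cutoff between $B_{\ell-1}$ and $B_\ell$, and with $\tau=X/(\ell-1)$. The resulting functions are admissible for both choices of $Y$. For a polynomially large $\ell$, we conclude that
$$\big|\nu_j(W,Q)-(\lambda_j-\lambda_0)\big|\le\epsilon/4\qquad(j\le k).$$

**Step 3: finish the proof.** Lemma 7 supplies the evaluation procedure required by Problem 3, and an estimate of $\lambda_0$ within $\epsilon/4$. Lemma 10 computes $\nu_j(W,Q)$ within $\epsilon/4$. ∎

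### 6.3 Proof of Theorem 2

The gauge $\|x\|_\Omega$ is convex, $1$-Lipschitz and at least $|x|/R$. Hence $V_M$ is a valid input to Problem 1 with $\Lambda=MR$, and to Problem 3 with $G=M$.

For $0<s<1/2$, let $\chi$ be a $1/s$-Lipschitz cutoff that equals $1$ on $(1+s)\Omega$ and vanishes outside $(1+2s)\Omega$. Let $j\le k$. In both cases below we first choose $1/s$, and then $M$, polynomially large.

**Dirichlet boundary.** Put $h=-\Delta+V_M$. Since $V_M$ vanishes on $\Omega$, and $\Omega$ contains a cube of side $2/\sqrt n$,
$$\lambda_j(h)\le\lambda_j^D\le\bar\lambda:=Cn^2k^2 .$$
A unit vector of energy at most $\bar\lambda$ has mass at most $\tau^2=\bar\lambda/(Ms)$ outside $(1+s)\Omega$. Lemma 1 and scaling give
$$\frac{\lambda_j^D}{(1+2s)^2}\ \le\ \frac{\big(\sqrt{\lambda_j(h)}+\tau/s\big)^2}{(1-\tau)^2}.$$
Thus $|\lambda_j^D-\lambda_j(h)|\le\epsilon/2$, and Theorem 1 applies.

**Neumann boundary.** We first bound $\lambda_k^N$. By Brunn's theorem, the marginal density of $x_1$ on $\Omega$ is the $(n-1)$-st power of a nonnegative concave function on an interval containing $[-1,1]$. It therefore varies by a factor at most $2$ on $[0,1/(2n)]$. Test functions of $x_1$ supported there give $\lambda_k^N\le\bar\lambda:=Cn^2k^2$.

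Write $\nu_j=\nu_j(V_M,Q)$ with $Q=[-2R,2R]^n$, and $w=e^{-2V_M}$. Let $f$ lie in the span of the first $j+1$ Neumann eigenfunctions of $(1+2s)\Omega$, with unit norm on that domain. For $1\le r\le1+2s$,
$$\frac d{dr}\int_{r\Omega}f^2=\frac1r\int_{r\Omega}\operatorname{div}(xf^2)\le n+4R\sqrt{\bar\lambda}.$$
Also $w=1$ on $\Omega$, and $w\le e^{-2Ms}$ wherever $\nabla\chi\ne0$. Using $\chi f$ as a test function gives
$$\nu_j\ \le\ \frac{\big(\sqrt{\lambda_j^N}+e^{-Ms}/s\big)^2}{1-2s\big(n+4R\sqrt{\bar\lambda}\big)}\ \le\ \lambda_j^N+\epsilon/2 .$$

Conversely, $x\cdot\nabla V_M$ vanishes inside $\Omega$ and is at least $M$ outside. Let $f$ be a unit vector in the span of the first $j+1$ weighted eigenfunctions. Lemma 2 gives
$$\int_{Q\setminus\Omega}f^2w\ \le\ \frac{n+4R\sqrt{n(\bar\lambda+1)}}{2M}.$$
Restricting these functions to $\Omega$ shows that $\lambda_j^N\le\nu_j+\epsilon/2$. Lemma 10 completes the proof. ∎

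### 6.4 Proof of Theorem 3

**Step 1: regularize.** Regard a Dirichlet domain as the potential that is $0$ on its closure and $+\infty$ elsewhere. The envelopes $\inf_y\{V(y)+p|x-y|^2\}$ are convex and confining, have bounded Hessian, and increase to $V$ as $p\to\infty$. By monotone convergence of forms, each eigenvalue converges.

Mollifying an envelope and adding a small multiple of $|x|^2$ changes any finite set of eigenvalues arbitrarily little. By Fatou's lemma, we may therefore assume the hypotheses of Lemma 8.

Since $Z$ decreases continuously from $\infty$ to $1$, there is a $t$ with $Z(2t)=4/3$. We must show that $2t\le8\log(Cn)/\gamma$, and we may assume $t\ge1/\gamma$. Write $q=q_t$ and $Z=4/3$. Then
$$\int q\,d\mu^{\otimes2}=1,\qquad\int q^2\,d\mu^{\otimes2}=Z .$$

**Step 2: construct a second log-concave measure.** The probability measure $d\mu'=Z^{-1}q^2\,d\mu^{\otimes2}$ has Lebesgue density proportional to $K_t(x,y)^2$. By (F1), it is log-concave.

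Both marginals of $q\,d\mu^{\otimes2}$ equal $\mu$, and $\operatorname{tr}\operatorname{Cov}(\mu)\le n/\gamma$ by the Poincaré inequality. Chebyshev's inequality gives a ball $B\subset\mathbb R^{2n}$ of squared radius $40n/\gamma$ with $\int_Bq\,d\mu^{\otimes2}\ge0.95$. By Cauchy–Schwarz,
$$\mu'(B)\ \ge\ \tfrac34(0.95)^2\ >\ \tfrac23 .$$
By (F4a), the spectral gap $\gamma'$ of $\mu'$ is at least $c\gamma/n$.

**Step 3: compare three unit vectors.** In $L^2(\mu^{\otimes2})$, consider the nonnegative unit vectors
$$1,\qquad u=\sqrt q,\qquad v=q/\sqrt Z .$$
Since $\langle1,v\rangle=\sqrt3/2$, the angle between $1$ and $v$ is $\pi/6$.

The Poincaré inequality of $\mu^{\otimes2}$, applied to $u$, gives
$$\sin^2\angle(1,u)=\operatorname{Var}_{\mu^{\otimes2}}(u)\ \le\ \frac{\mathcal I(t)}{4\gamma}.$$
Next apply the Poincaré inequality of $\mu'$ to $g=q^{-1/2}$. We have
$$\int g^2d\mu'=\frac1Z,\qquad\int g\,d\mu'=\frac{\langle u,v\rangle}{\sqrt Z},\qquad\int|\nabla g|^2d\mu'=\frac{\mathcal I(t)}{4Z}.$$
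It follows that
$$\sin^2\angle(u,v)\ \le\ \frac{\mathcal I(t)}{4\gamma'} .$$

**Step 4: finish the proof.** One of the two angles is at least $\pi/12$, so $\mathcal I(t)\ge c\gamma/n$. Lemma 8 now gives $e^{\gamma t/2}\le Cn^2$, which is the required bound on $t$.

At time $8\log(Cn)/\gamma$, each eigenvalue in $(\lambda_0,\lambda_0+r\gamma]$ contributes at least $(Cn)^{-8r}$ to a sum of at most $1/3$. This proves the counting statement. ∎

### 6.5 Proof of Theorem 4

By Section 6.3 and Step 1 of Section 6.2, it suffices to treat potentials as in Lemma 7. The sampling estimate below is the standard one for empirical kernel matrices [RBD10].

The functions $\phi_x=K_{t/2}(\cdot,x)/\sqrt{K_t(x,x)}$ are unit vectors in $L^2(\mathbb R^n)$. When $x$ has density proportional to $K_t(x,x)$,
$$\mathbb E\,|\phi_x\rangle\langle\phi_x|=\frac{e^{-th}}{\operatorname{Tr}e^{-th}} .$$
The eigenvalues of this operator are $p_j=e^{-t(\lambda_j-\lambda_0)}/Z(t)$.

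The average of $s$ independent samples of $|\phi_x\rangle\langle\phi_x|$ has mean squared Hilbert–Schmidt error at most $1/s$. Its nonzero eigenvalues are those of the matrix in Algorithm 3. By Weyl's inequality and Lemma 7, we obtain $|\hat p_j-p_j|\le\eta$ for all $j$ with high probability, in time polynomial in $1/\eta$.

Put $t_*=8\log(Cn)/\gamma$. This is polynomial because $\gamma\ge2\alpha$, and it is at least $1/\bar\lambda$. By Theorem 3, $p_0\ge3/4$ when $t\ge t_*$. For $\eta<1/12$, the algorithm thus stops at some $t\le2t_*$ with $p_0\ge1/2$. Lemma 9 then gives
$$p_k\ \ge\ \tfrac12e^{-2t_*(\lambda_k-\lambda_0)}\ \ge\ (2n)^{-Ck^2}.$$
Taking $\eta=c\,\epsilon\,(2n)^{-Ck^2}/\bar\lambda$ makes each $t^{-1}\log(\hat p_0/\hat p_j)$ accurate within $\epsilon/4$. ∎

## 7 Discussion: descent and dissipation

Lee [Lee25] suggests that a particle in a convex potential should reach its ground state by friction. The descent inequality gives one precise form of this picture. Let $H=h-\lambda_0=\sum_iA_i^*A_i$, and suppose that $V-\alpha^2|x|^2$ is convex. The continuous counterpart of (2) is Bochner's inequality
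$$\sum_iA_i^*HA_i-H^2\ \preceq\ -2\alpha H .$$
The left side is the rate of change of the energy under the Lindbladian with jump operators $A_i$. Algorithm 1 combines these jumps with their reverses below an energy ceiling. The absence of traps on the way down then makes every level reachable on the way up.

The quantum algorithm uses only the log-concavity of the weight. Theorem 3 also uses the log-concavity of the heat kernel, and it is false for general log-concave weights. For example, the weight $e^{-x}$ on $[0,Y]$ has nonzero eigenvalues $1/4+(\pi j/Y)^2$. Arbitrarily many of these lie within two gaps of $0$ as $Y\to\infty$. This is why the proof of Theorem 4 does not cover the free drum.

## 8 Future directions

**Classical dependence on $k$.** Can Theorem 4 be made polynomial in $k$? By its proof, it would suffice to find a polynomially bounded $t$ for which $e^{t(\lambda_k-\lambda_0)}Z(t)$ is polynomial in $n$ and $k$. Such a bound would be a quantum form of the log-concavity of the phase-space volume of $\{|p|^2+V(x)\le E\}$ as a function of $E$.

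**The free drum.** We know no classical polynomial-time algorithm that computes $\lambda_1^N$ to inverse-polynomial accuracy. Is there one?

**Simpler jump operators.** Our ladder operators depend on $\psi_0$. Does the walk still mix if they are replaced by the coordinates $x_i$?

## A Omitted proofs: the lattice

*Proof of Lemma 3.* We use a discrete Bochner identity, in the spirit of [BCDP06]. Put $g_i=D_if$ and
$$e=\sum_i\|g_i\|^2=\langle f,Lf\rangle,\qquad\Sigma=\sum_{i,j}\|D_jg_i\|^2 .$$
Thus $\Sigma$ is the left side of (2).

Extend each $g_i$ by zero to the infinite lattice containing $\Gamma$. Only sites in $\frac32Q$ will occur. Let $T_ig(x)=g(x+\delta e_i)$ and $\partial_i=(T_i-1)/\delta$. With respect to the weight $w$,
$$\partial_i^*=\delta^{-1}(r_iT_i^{-1}-1),\qquad r_i(x)=\frac{w(x-\delta e_i)}{w(x)} .$$
Therefore $[\partial_j,\partial_i^*]=c_{ij}T_jT_i^{-1}$, where Taylor's theorem and (1) give
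$$c_{ij}(x)=\delta^{-2}\big(r_i(x+\delta e_j)-r_i(x)\big)=2U_{ij}(x)+O(\delta\kappa^2).$$
Here $U_{ij}$ denotes the second partial derivative.

The function $g_i$ is supported on sites $x$ with both $x$ and $x+\delta e_i$ in $\Gamma$. Hence the extension of $Lf$ by zero equals $\sum_i\partial_i^*g_i$, and
$$\|Lf\|^2=\sum_{i,j}\langle\partial_ig_j,\partial_jg_i\rangle+\sum_{i,j}\langle g_j,c_{ij}T_jT_i^{-1}g_i\rangle .\tag{4}$$

Consider the first sum. For $i\ne j$, both factors can be nonzero at $x$ only if the whole lattice square spanned at $x$ by $\delta e_i$ and $\delta e_j$ lies in $\Gamma$. There both equal $D_jg_i(x)$, and $D_jg_i$ vanishes elsewhere. For $i=j$, we have $\partial_ig_i=D_ig_i$ on $\Gamma$. So the first sum is at least $\Sigma$.

For the second sum, we show that every $g$ supported in $\Gamma$ satisfies
$$\|T_jg-g\|^2\le C\delta\kappa\big(\|g\|^2+\|D_jg\|^2\big).\tag{5}$$
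On a lattice line in direction $j$, we have $T_jg-g=\delta D_jg$ except at two sites. At those sites it equals, up to sign, an endpoint value of $g$. Put $u=|g|^2w$ on the part of the line in $\Gamma$. Its maximum is at most its average plus its total variation. The average is $(\delta/2\ell)\sum u$. For adjacent sites $x$ and $x'=x+\delta e_j$,
$$|u(x')-u(x)|\le C\delta\kappa\big(u(x)+u(x')+|D_jg(x)|^2w(x)\big).$$
Summing over all lines proves (5).

Now $T_jT_i^{-1}g_i-g_i=T_i^{-1}(T_jg_i-T_ig_i)$, and shifts change norms by a bounded factor. By (5) and (1), the second sum in (4) is at least
$$\sum_{i,j}\langle g_j,2U_{ij}g_i\rangle-\eta(e+\Sigma)\ \ge\ 2\omega e-\eta(e+\Sigma),\qquad\eta=Cn^2\kappa^2\sqrt\delta .$$
By hypothesis $\eta\le\omega/(3\bar E)$. We obtain
$$\|Lf\|^2\ge(1-\eta)\Sigma+(2\omega-\eta)e .$$
In particular $\Sigma\le2\|Lf\|^2\le2\bar Ee$. Hence $\eta(e+\Sigma)\le\omega e$, and (2) follows. ∎

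*Proof of Lemma 4.* Multiply the lattice norm and form by $\delta^n$. Between points at sup-distance at most $2\delta$, the weight varies by a factor at most $1+C\delta n\kappa$.

We construct a linear map $\mathcal M$ in each direction between the continuous and lattice spaces such that
$$\mathcal E(\mathcal Mf)\le(1+\eta)\mathcal E(f),\qquad\|f\|^2\le(1+\eta)\big(\|\mathcal Mf\|^2+\delta^2\mathcal E(f)\big).\tag{6}$$
Here $\mathcal E$ denotes the respective Dirichlet form and $\eta=C\delta n\kappa$. The min–max principle then bounds each eigenvalue by $(1+\eta)^2\nu/(1-2\delta^2\nu)$, where $\nu$ is its counterpart. This proves the lemma.

From the cube to the lattice, let $\mathcal Mf(x)$ be the average of $f$ over the cell of $x$. Then $D_i\mathcal Mf(x)$ is the cell average of $\int_0^1\partial_if(y+s\delta e_i)\,ds$. Jensen's inequality gives the first bound in (6). The Poincaré inequality on each cell gives the second.

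From the lattice to the cube, let $\mathcal Mf(y)=\sum_x\beta_x(y)f(x)$. Here $\beta_x$ is a product of one-dimensional hat functions, with the end hats continued by the constant $1$ up to $\partial Q$. Then $\sum_x\beta_x=1$ and $\int_Q\beta_x=\delta^n$.

At each $y$, the derivative $\partial_i\mathcal Mf$ is zero or a convex combination of nearby values of $D_if$. The coefficient of each lattice edge integrates to $\delta^n$. Jensen's inequality again gives the first bound.

For fixed $y$, the weights $\beta_x(y)$ form a product distribution. The Efron–Stein inequality bounds
$$\sum_x\beta_x(y)|f(x)|^2-|\mathcal Mf(y)|^2$$
by $\delta^2/4$ times the sum over $i$ of the same convex combinations of $|D_if|^2$. Integrating gives the second bound. ∎

## B Omitted proofs: path integrals

*Proof of Lemma 7.* **Part 1.** The Feynman–Kac formula reads
$$K_t(x,y)=(4\pi t)^{-n/2}e^{-|x-y|^2/4t}\,\mathbb Ee^{-I},\qquad I=\int_0^tV(b_s)\,ds,$$
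where $b$ is the Brownian bridge from $x$ to $y$ with generator $\Delta$. By Jensen's inequality, $e^{-p}\le\mathbb Ee^{-I}\le1$ for a polynomial bound $p\ge\mathbb EI$.

The $C^{1/3}$ norm of the bridge has Gaussian tails. It is therefore polynomially bounded outside an event of probability $\eta e^{-p}$. By convexity, $V$ is polynomially Lipschitz on balls of polynomial radius. Outside that event, a Riemann sum $I'$ with polynomially many nodes thus satisfies $|I-I'|\le\eta$, and all nodes lie in a cube of polynomial size.

Since $I,I'\ge0$, we may replace $I$ by $I'$ and restrict the nodes to that cube at the cost of a factor $1\pm O(\eta)$. What remains is the integral over a box of $e^{-F}$, with $F$ convex and polynomially Lipschitz. Apply (F2).

**Part 2.** Since $K_1\le1$ and $\gamma\ge2\alpha$, the eigenfunction expansion gives $\psi_0^2\le e^{\lambda_0}$. It also gives, for $t\ge1$,
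$$0\ \le\ e^{t\lambda_0}K_t(x,x)-\psi_0(x)^2\ \le\ e^{\lambda_0-2\alpha(t-1)}.\tag{7}$$

At least half the mass of $\psi_0^2$ lies in the ball $B$ of radius $\sqrt{2\lambda_0}/\alpha$. Hence $\int_B\psi_0\ge e^{-\lambda_0/2}/2$. The identity $\psi_0(x)=e^{\lambda_0}\int K_1(x,y)\psi_0(y)\,dy$ and Part 1 now give $\psi_0(x)\ge e^{-\mathrm{poly}}$.

For a polynomially large $t$, (7) therefore yields
$$\log K_t(x,x)=2\log\psi_0(x)-t\lambda_0\pm\eta .$$
Differences in $x$ give $\log(\psi_0(0)/\psi_0(x))$. The difference between times $t$ and $t+1$ gives $\lambda_0$.

**Part 3.** Comparison with the harmonic oscillator gives
$$K_t(x,x)\le(4\pi t)^{-n/2}e^{-\alpha\tanh(\alpha t)|x|^2},$$
while $\operatorname{Tr}e^{-th}\ge e^{-t\lambda_0}$. So all but an $\eta$ fraction of the mass lies in a cube of polynomial size. The approximation of Part 1 holds uniformly for $x=y$ in that cube, and its integrand is jointly log-concave in $x$ and the nodes. Sample them jointly by (F2) and keep $x$. ∎

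## C Omitted proofs: the ground-state diffusion

*Proof of Lemma 8.* Write $\psi_0=e^{-W}$ and $S=\nabla^2W$. By (F1), $S$ is bounded and uniformly positive definite. The operator $\mathcal L=-\Delta+2\nabla W\cdot\nabla$ has gap $\gamma$ in $L^2(\mu)$.

**Step 1: a gap on vector fields.** Let $\mathcal A=\mathcal L+2S$ act on $L^2(\mu;\mathbb R^n)$. The identity $\nabla\mathcal L=\mathcal A\nabla$ gives the Helffer–Sjöstrand formula [HS94]
$$\operatorname{Var}_\mu(f)=\langle\nabla f,\mathcal A^{-1}\nabla f\rangle .$$
Let $v$ be a vector field with mean $\bar v$. Apply this formula to $f(x)=\bar v\cdot x$. By Cauchy–Schwarz and the Poincaré inequality,
$$|\bar v|^4=\langle\bar v,v\rangle^2\le\langle v,\mathcal Av\rangle\operatorname{Var}_\mu(\bar v\cdot x)\le\langle v,\mathcal Av\rangle\,|\bar v|^2/\gamma .$$
Also $\gamma\|v-\bar v\|^2\le\langle v,\mathcal Lv\rangle\le\langle v,\mathcal Av\rangle$. Adding the resulting bounds on $|\bar v|^2$ and $\|v-\bar v\|^2$ gives $\mathcal A\succeq\gamma/2$.

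**Step 2: contraction of the flow.** Let $dX_t=-2\nabla W(X_t)\,dt+\sqrt2\,d\mathsf B_t$, with $X_0=x$ and $\mathsf B$ a standard Brownian motion. The Jacobian $J_t=\partial X_t/\partial x$ satisfies $\dot J_t=-2S(X_t)J_t$.

By the Markov property, $M_t(x)=\mathbb E_x[J_t^{\mathsf T}J_t]$ solves
$$\partial_tM=-(\mathcal LM+2SM+2MS),\qquad M_0=I .$$
Apply Step 1 to each column of $M$, and use $\operatorname{tr}(M^{\mathsf T}MS)\ge0$. The operator in parentheses is then at least $\gamma/2$ on $L^2(\mu;\mathbb R^{n\times n})$. Hence
$$\int\operatorname{tr}M_t\,d\mu=\langle I,M_t\rangle\le ne^{-\gamma t/2}.$$

**Step 3: differentiate the kernel.** Put $s=1/\gamma\le t$. The Bismut–Elworthy–Li formula [EL94] states that
$$\nabla_x\mathbb E_xf(X_t)=\mathbb E_x[f(X_t)\,\Xi],\qquad\Xi=\frac1{\sqrt2\,s}\int_{t-s}^tJ_r^{\mathsf T}\,d\mathsf B_r .$$
Thus $\nabla_x\log q_t(x,y)=\mathbb E_x[\Xi\mid X_t=y]$. Jensen's inequality and Itô's isometry give
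$$\int\frac{|\nabla_xq_t|^2}{q_t}\,d\mu^{\otimes2}\ \le\ \frac1{2s^2}\int_{t-s}^tne^{-\gamma r/2}\,dr\ \le\ n\gamma e^{-\gamma t/2}.$$
The derivative in $y$ contributes the same amount, by symmetry. ∎

*Proof of Lemma 9.* Take $f$ from (F4b), applied to $d\mu=\psi_0^2\,dx$. The Poincaré inequality gives $\int f^2d\mu\le C/\gamma$. By the Paley–Zygmund inequality, after possibly changing the sign of $f$, we have $\mu(f\ge r)\ge c$ for some $r=c/\sqrt\gamma$.

The isoperimetric inequality in (F4b) and the coarea formula then give
$$\mu(a<f<b)\ge c\sqrt\gamma\,(b-a)\qquad\text{for }0\le a<b\le r .$$

Divide $(0,r)$ into $2(k+1)$ equal open intervals. For at least $k+1$ of them, the probability that $f$ lies in the interval is at most $1/(k+1)$. On each of these intervals take a tent function of height $1$, and compose it with $f$.

The resulting $k+1$ functions have disjoint supports. Each has squared norm at least $c/(k+1)$ and Dirichlet form at most $C(k+1)/r^2$. The min–max principle gives $\lambda_k-\lambda_0\le C(k+1)^2/r^2\le Ck^2\gamma$. ∎
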